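# The Exact Worst-Case Rate of Second Order Methods in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration solves a discounted Markov Decision Process (MDP) at the linear rate $\gamma$, which is slow when the horizon $H=1/(1-\gamma)$ is long. Second order methods solve a linear system in each iteration in the hope of needing far fewer iterations. We determine what this gains in the worst case. We consider all methods that see the whole model, do not use the names of the states, and in each round perform unlimited exact matrix algebra followed by arbitrary entrywise operations. These include Newton-Raphson value iteration, policy iteration and the standard interior point methods. For rewards in $[0,1]$, the smallest error that they can guarantee after $t$ rounds is exactly $\gamma^{t+1}/(2(1-\gamma))$, and value iteration attains it. If the matrices may be indexed by $k$-tuples of states, the exponent becomes exactly $kt+1$. For unrestricted deterministic parallel algorithms, we show that depth $H^{1-\delta}$, up to logarithmic factors, is attainable if and only if every Boolean circuit admits the same speedup. Such an algorithm would prove $\mathrm P\neq\mathrm{PSPACE}$.

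## I. Introduction

The optimal value function of a discounted MDP is the fixed point of the Bellman operator. Value iteration approximates it to relative accuracy $\varepsilon$ in about $H\log(1/\varepsilon)$ iterations, whatever the number of states. Reducing the factor $H$ is a long-standing aim in dynamic programming and reinforcement learning.

The Newton-Raphson method is a natural candidate. A Bellman backup looks one step ahead, whereas a linear solve sums over the entire future. Kamanchi, Diddigi and Bhatnagar [1] apply this method to a smoothed and over-relaxed Bellman equation. They prove that the resulting algorithm, G-SOVI, converges globally and with second order. Their analysis does not say how soon the quadratic phase begins. This leads to a broader question. Can some choice of smoothing, relaxation, damping, momentum or barrier give a better dimension-free iteration count than value iteration?

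We show that the answer is no for every method that treats the states anonymously. In the worst case, a round of arbitrary linear algebra is worth exactly one Bellman backup. Over-relaxation does improve the rate when the MDP has self-loops, and the improved rate is again optimal.

Nothing is hidden from the method in our lower bound. It holds the full transition table, computes with exact real numbers, and may tune all its parameters to the instance. We also study algorithms that may use the names of the states, and show that accelerating these is equivalent to parallelizing computation in general.

## II. Related Work And Our Contributions

Policy iteration is Newton's method for the Bellman equation [2]. The smoothed version appears in [3], and over-relaxation in [4]. Global linear and local quadratic rates for regularized policy iteration are proved in [5], [6], and a recent quasi-Newton method is given in [7]. The interior point method of [8] needs about $\sqrt M$ iterations for $M$ states. Our question therefore concerns MDPs whose size is at least polynomial in $H$.

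Lower bounds of order $\gamma^t$ are known for first order methods under a span condition [9], [10], and for policy mirror descent from a suitable initial policy [11]. These are the closest earlier results, and they do not cover general Newton systems. The lower bounds in [12], [13] are specific to policy iteration. Kaul and Végh [14] show that path following is not strongly polynomial for MDPs, with a bound that is logarithmic in $H$. Exact solution of MDPs is P-complete [15], but the gap in that reduction can be exponentially small, so it does not address approximation.

We borrow ideas from two other areas. Alternating matrix algebra with entrywise operations is the procedure of Weisfeiler and Leman [16]. Its iteration count is studied in [17] under the name walk refinement, and its connection with matrix languages in [18]. Hiding information behind locally consistent shifts is due to Cai, Fürer and Immerman [19]. Our construction uses Reed–Solomon codes in place of parity, so that indistinguishable states keep very different optimal values over $H$ steps. Lemma 2 then gives the exact progress per round. The reduction in Section VI is the interactive proof of Goldwasser, Kalai and Rothblum [20], built on sum-check [21]. Reading such a protocol as an MDP goes back to Condon [22]. In that section we claim only the consequences for acceleration.

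Our contributions are as follows.

- We find the exact minimax error of anonymous linear algebraic methods, for both values and policies, after any number of rounds.
- We extend the formula to tensor methods of every order and to MDPs with self-loops.
- We give an explicit MDP with $O(H^5)$ states on which all the matrix methods in the class need $\Omega(H)$ rounds to reach constant relative accuracy.
- We prove that a polynomial speedup in $H$ by a general parallel algorithm is equivalent to the same speedup for all Boolean circuits.

## III. Background and Preliminaries

An MDP is a tuple $(S,A,p,r,\gamma)$ with $M=|S|$ states, $K=|A|$ actions, transition probabilities $p(s'|s,a)$, rewards $r(s,a)\in[0,1]$ and $0<\gamma<1$. We write $P_a$ and $r_a$ for the transition matrix and reward vector of action $a$. Norms are max-norms. The Bellman operator is
$$TV=\max_{a\in A}\,(r_a+\gamma P_aV),$$
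and $V^*$ is its fixed point. The value of a stationary, possibly randomized, policy $\pi$ is $V^\pi$.

Value iteration computes $V_j=T^j0$. Let $\pi_j$ be greedy for $V_j$, with ties broken by a fixed order on $A$. The sequence $V_j$ is nondecreasing, and the Bellman operator of $\pi_j$ maps $V_j$ to $V_{j+1}\ge V_j$. Iterating that operator gives $V^{\pi_j}\ge V_{j+1}$. Together with the contraction property, this yields
$$V_{j+1}\le V^{\pi_j}\le V^*\le V_{j+1}+\gamma^{j+1}H. \tag{1}$$

Successive relaxation replaces $T$ by $wT+(1-w)I$. G-SOVI also replaces the maximum by $g_N(Q)(s)=\frac1N\log\sum_a e^{NQ(s,a)}$. It uses the operator
$$(UQ)(\cdot,a)=wr_a+\big((1-w)I+w\gamma P_a\big)g_N(Q)$$
and the iteration
$$Q_{t+1}=Q_t-\big(I-J_U(Q_t)\big)^{-1}(Q_t-UQ_t). \tag{2}$$
Block $(a,c)$ of the Jacobian $J_U(Q)$ is $((1-w)I+w\gamma P_a)\,\mathrm{diag}(\mu_c)$, where $\mu_c(s)=e^{NQ(s,c)}/\sum_b e^{NQ(s,b)}$.

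## IV. Proposed Framework and Construction

### A. The class of methods

Fix an integer $k\ge1$, called the *width*. An *array* is a function $B:S^{2k}\to\mathbb R$. We also regard it as a matrix whose rows and columns are indexed by $S^k$. Width one is the case of ordinary $M\times M$ matrices. The *data arrays* are
$$\mathbb 1[s_1=s_2],\qquad p(s_2|s_1,a),\qquad r(s_1,a)\qquad(a\in A).$$

For a set $\mathcal B$ of arrays we define two closures.

- $\mathrm{Alg}(\mathcal B)$ is the real linear span of all finite matrix products of members of $\mathcal B$.
- $\mathrm{Ent}(\mathcal B)$ consists of all arrays $f(B_1^{\sigma_1},\dots,B_j^{\sigma_j})$. Here $B_i\in\mathcal B$, and $f:\mathbb R^j\to\mathbb R$ is any function, applied entrywise. Each $\sigma_i$ is any map of $\{1,\dots,2k\}$ to itself, and $B^\sigma(s_1,\dots,s_{2k})=B(s_{\sigma(1)},\dots,s_{\sigma(2k)})$.

Put
$$\mathcal A_0=\mathrm{Ent}(\text{data arrays}),\qquad \mathcal A_{t+1}=\mathrm{Ent}\big(\mathrm{Alg}(\mathcal A_t)\big).$$
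A vector $V$ is *available after $t$ rounds* if the array $V(s_1)$ belongs to $\mathcal A_t$. A policy $\pi$ is available if each vector $\pi(a|\cdot)$ is.

**Remark 1.** The identity and all-ones matrices lie in $\mathcal A_0$, and each $\mathcal A_t$ is closed under transposition. The inverse of a matrix is a polynomial in that matrix, and so is any spectral function of a symmetric matrix. Hence $\mathrm{Alg}(\mathcal A_t)$ is closed under inverses, pseudoinverses and spectral functions. The same holds blockwise for block matrices, such as those indexed by $S\times A$. The coefficients and the functions $f$ may depend on the MDP in any way, so step sizes, line searches and other scalar choices are free.

**Remark 2.** Let $k=1$. If the columns of $Q_t$ are available, then so are $g_N(Q_t)$ and the vectors $\mu_c$. By Remark 1, iteration (2) takes one round. Thus G-SOVI from a constant $Q_0$ is covered, with any schedule of $N$ and $w$. Policy iteration and natural policy gradient also take one round per iteration, and momentum, Anderson mixing and damping cost nothing extra. A Newton step for a weighted logarithmic barrier or for the volumetric barrier of the Bellman linear program takes $O(1)$ rounds. Indeed, leverage scores and entrywise squares of projection matrices are given by $\mathrm{Ent}$.

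**Remark 3.** Every deterministic MDP is solved exactly in one round of width one. The return $\sum_j\gamma^jP_{a_0}\cdots P_{a_{j-1}}r_{a_j}$ of a fixed action sequence lies in the finite-dimensional space $\mathrm{Alg}(\mathcal A_0)$, and $V^*$ is the maximum of $M$ such vectors. Deterministic chains therefore give no lower bound for this class.

**Remark 4.** The class excludes operations that refer to the names of states. Examples are a Gauss–Seidel sweep in a given order and independent random numbers at each state. We count rounds and make no claim about sequential running time.

### B. The hard MDP

Fix integers $L,D\ge1$ and a prime $q$ with $2D\le q\le4D$. Put $m=3k-2$, and let $\mathcal P$ be the space of polynomials in $z$ over $\mathbb F_q$ of degree at most $m$.

Take a graph with levels $0,\dots,L$, each containing $D$ vertices. Join every two vertices on consecutive levels. Each vertex $v$ has at most $2D$ neighbours $v'$, and we give them distinct labels $\lambda_{vv'}\in\mathbb F_q$.

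The MDP $\mathcal M(k,L,D)$ is defined as follows.

1. A state is a triple $(v,\lambda,x)$, where $v$ is a vertex, $\lambda\in\mathbb F_q$ and $x\in\mathcal P$. It is *good* if $x(\lambda)=0$, and *bad* otherwise.
2. An action is a polynomial $a$ over $\mathbb F_q$ of degree at most $m-1$.
3. States on level $0$ are absorbing. The good ones pay reward $1$, and all other rewards are $0$.
4. On a higher level, action $a$ selects the polynomial $y=x+(z-\lambda)a$. A neighbour $v'$ on the level below is drawn uniformly. The next state is $(v',\lambda_{v'v},x')$, where $x'\in\mathcal P$ is uniform subject to
$$x'(\lambda_{v'v})=y(\lambda_{vv'}). \tag{3}$$

There are $M=(L+1)Dq^{3k}$ states and $K=q^{3k-2}$ actions.

## V. Convergence Analysis

We first show that good and bad states have very different values. We then show that a round can extend the region where they are told apart by only $k$ levels.

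**Lemma 1.** *On level $j$, a good state has $V^*=\gamma^jH$, and a bad state has $V^*\le(mj/D)\gamma^jH$. For $j\ge1$, the latter bound also holds for the optimal Q-value of every action that selects $y\neq0$.*

*Proof.* The process reaches level $0$ after exactly $j$ steps. Its expected return is $\gamma^jH$ times the probability of arriving at a good state.

At a good state, $z-\lambda$ divides $x$, so exactly one action selects $y=0$. By (3), the next state is then good. This proves the first claim.

A nonzero $y$ has at most $m$ roots, so it leads to a good state with probability at most $m/D$. At a bad state every action selects a nonzero $y$, because $y(\lambda)=x(\lambda)\ne0$. A union bound over the first entry into a good state proves the other claims. ∎

Let $X$ be a set of vertices and let $h\ge0$. An *$h$-shift on $X$* is a family $u=(u_v)_{v\in X}$ in $\mathcal P$ such that

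- $u_v(\lambda_{vv'})=u_{v'}(\lambda_{v'v})$ whenever $v,v'\in X$ are adjacent, and
- $u_v=0$ whenever $v$ has level at most $h$.

It acts on states with $v\in X$ by $(v,\lambda,x)\mapsto(v,\lambda,x+u_v)$. An array is *$h$-blind* if its value at each tuple of states is unchanged by every $h$-shift on the set of vertices of that tuple.

**Lemma 2.** *Let $X_0,\dots,X_\ell$, with $\ell\ge1$, be sets of at most $k$ vertices each. Let $u$ be an $(h+k)$-shift on $X_0\cup X_\ell$. Then there are maps $u^i:X_i\to\mathcal P$ such that $u^0$ and $u^\ell$ are restrictions of $u$, and each pair $u^{i-1},u^i$ consists of restrictions of one $h$-shift on $X_{i-1}\cup X_i$.*

*Proof.* A *visit* to $v$ is a maximal interval of indices $i$ with $v\in X_i$. It is *outer* if it contains $0$ or $\ell$, and *inner* otherwise. Two visits to adjacent vertices *meet* if they contain indices that differ by at most one.

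It suffices to assign a polynomial $u_I\in\mathcal P$ to each visit $I$ so that:

- (a) each outer visit to $v$ receives $u_v$;
- (b) if a visit $I$ to $v$ meets a visit $I'$ to $v'$, then $u_I(\lambda_{vv'})=u_{I'}(\lambda_{v'v})$;
- (c) each visit to a vertex of level at most $h$ receives $0$.

For an edge $vv'$, consider the graph on the visits to $v$ and $v'$ in which two visits are joined when they meet. Call its components the *chains* of that edge. The *value* of a chain is $u_v(\lambda_{vv'})$ if it contains an outer visit to $v$, is $u_{v'}(\lambda_{v'v})$ if it contains an outer visit to $v'$, and is $0$ if it contains no outer visit. This is well defined because $u$ is a shift.

*Assignment.* Treat the outer visits according to (a). Then treat the inner visits in order of decreasing length.

Let $I=[i_1,i_2]$ be an inner visit to $v$. Call a neighbour $v'$ *binding* if some visit to $v'$ meets $I$ and is not properly contained in $I$. Such a visit contains $i_1-1$, contains $i_2+1$, or has the same interval as $I$. Hence every binding neighbour lies in
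$$X_{i_1-1}\cup X_{i_2+1}\cup(X_{i_1}\setminus\{v\}),$$
and there are at most $3k-1=m+1$ of them. For each binding $v'$, prescribe $u_I(\lambda_{vv'})$ by the following rules.

- (i) If a visit $I'$ to $v'$ properly contains $I$, use $u_{I'}(\lambda_{v'v})$. This visit is unique and has already been treated.
- (ii) Otherwise use the value of the chain of $vv'$ that contains $I$.

The labels at $v$ are distinct, so interpolation gives a suitable $u_I\in\mathcal P$. If all prescribed values vanish, take $u_I=0$.

*Verification of (b).* Let a visit $I$ to $v$ meet a visit $I'$ to $v'$. Suppose first that one properly contains the other, say $I\subsetneq I'$. If $I$ is inner, rule (i) gives (b). If $I$ is outer, then so is $I'$, and (b) holds because $u$ is a shift.

Suppose now that neither properly contains the other. We claim that both take the value of their common chain. By symmetry it is enough to consider $I$. If $I$ is outer, this is the definition of that value. If $I$ is inner, then $v'$ is binding. Distinct visits to $v'$ are separated by at least one index, so a visit to $v'$ containing $I$ would be the only visit to $v'$ that meets $I$. It would therefore be $I'$, which does not properly contain $I$. Thus rule (ii) applies, and the claim follows.

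*Verification of (c).* Let $Y=\{v\in X_0\cup X_\ell:u_v\ne0\}$. Suppose $u_I\ne0$. If $I$ is outer or has a nonzero prescription from rule (ii), its vertex is within distance one of $Y$. Otherwise, by rule (i), $I$ is properly contained in a visit to an adjacent vertex that also has a nonzero polynomial. Pass to that visit and repeat.

The nested visits so obtained belong to distinct vertices, and these all lie in $X_i$ for any $i\in I$. Hence there are at most $k$ of them. The vertex of $I$ is therefore within distance $(k-1)+1=k$ of $Y$. Every vertex of $Y$ has level above $h+k$, so the vertex of $I$ has level above $h$. ∎

**Lemma 3.** *In $\mathcal M(k,L,D)$, every array in $\mathcal A_t$ is $kt$-blind.*

*Proof.* We first check that the data arrays are $0$-blind. A shift preserves equality of states. It fixes level $0$, which carries all the rewards and self-loops. For a transition from $v$ to $v'$, it adds $u_{v'}(\lambda_{v'v})$ to the left side of (3) and the equal quantity $u_v(\lambda_{vv'})$ to the right side.

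The restriction of an $h$-shift to a subset is an $h$-shift. Hence $\mathrm{Ent}$ preserves $h$-blindness, as do linear combinations. It remains to show that a product $B_1\cdots B_\ell$ of $h$-blind arrays is $(h+k)$-blind.

Its entry at $(\mathbf s^0,\mathbf s^\ell)\in S^k\times S^k$ is
$$\sum_{\mathbf s^1,\dots,\mathbf s^{\ell-1}\in S^k}\ \prod_{i=1}^{\ell}B_i(\mathbf s^{i-1},\mathbf s^i).$$
Group the terms according to the tuples of vertices underlying $\mathbf s^1,\dots,\mathbf s^{\ell-1}$. Fix a group, and let $X_i$ be the set of vertices of $\mathbf s^i$. Given an $(h+k)$-shift on $X_0\cup X_\ell$, take the maps $u^i$ of Lemma 2 and apply $u^i$ to $\mathbf s^i$ for every $i$.

This applies the given shift to $(\mathbf s^0,\mathbf s^\ell)$, permutes the intermediate tuples in the group, and leaves every factor unchanged. Each group therefore has the same sum at the original and the shifted entry. ∎

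The next lemma shows that the loss of $k$ levels per round is exact.

**Lemma 4.** *In every MDP, $V_{kt+1}$ and $\pi_{kt}$ are available after $t$ rounds of width $k$.*

*Proof.* For $t=0$, both are entrywise functions of the rewards. Suppose $V$ is available after $t$ rounds. It suffices to show that each array $(P_aT^{k-1}V)(s_1)$ lies in $\mathcal C=\mathrm{Alg}(\mathcal A_t)$. Entrywise operations then give $T^kV$ and the corresponding greedy policy.

For $1\le j\le k$ and $W\in\mathbb R^S$, define
$$Z_j(W)(\mathbf s,\mathbf s')=W(s_j)\,\mathbb 1[\mathbf s'=(s_1,\dots,s_j,s_j,\dots,s_j)].$$
Let $\mathcal W_j=\{W:Z_j(W)\in\mathcal C\}$. The map $Z_j$ is linear and turns pointwise products into matrix products. So $\mathcal W_j$ is an algebra of functions on $S$, and it contains the constants and the vectors $r_a$. Since $S$ is finite, polynomial interpolation shows that it is closed under pointwise maxima.

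For $j<k$, the array
$$E_{j,a}(\mathbf s,\mathbf s')=p(s'_{j+1}|s_j,a)\,\mathbb 1[\mathbf s'=(s_1,\dots,s_j,s'_{j+1},\dots,s'_{j+1})]$$
lies in $\mathcal A_0$, and
$$E_{j,a}\,Z_{j+1}(W)\,Z_j(\mathbf 1)=Z_j(P_aW).$$
Thus $W\in\mathcal W_{j+1}$ implies $TW\in\mathcal W_j$. Since $V\in\mathcal W_k$, we obtain $T^{k-1}V\in\mathcal W_1$.

Finally, multiply $Z_1(T^{k-1}V)$ on the left by $p(s_1'|s_1,a)\mathbb 1[s'_1=\dots=s'_k]$ and on the right by the all-ones matrix. The result is the required array. ∎

We can now prove the main result. The parameter $\beta$ describes the self-loop structure exploited in [1], [4]. Taking $\beta=0$ gives all MDPs, with $\rho=\gamma$.

**Theorem 1.** *Fix $\gamma\in(0,1)$, $\beta\in[0,1)$, $k\ge1$ and $t\ge0$. Put*
$$w=\frac1{1-\gamma\beta},\qquad \rho=1-w+w\gamma.$$
*Let $\mathfrak M$ be the class of finite MDPs with discount $\gamma$, rewards in $[0,1]$ and $p(s|s,a)\ge\beta$ for all $s,a$. Then*
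$$\sup_{\mathfrak M}\ \inf_V\|V-V^*\|=\frac{\rho^{kt+1}}{2(1-\gamma)},\qquad
\sup_{\mathfrak M}\ \inf_\pi\|V^*-V^\pi\|=\frac{\rho^{kt+1}}{1-\gamma},$$
*where $V$ and $\pi$ range over the vectors and policies available after $t$ rounds of width $k$.*

*For each $\eta\in(0,1)$, a single MDP with $(k(t+2)/\eta)^{O(k)}$ states attains both values up to a factor $1-\eta$. For $k=1$ it has $O((t+2)^5/\eta^4)$ states.*

*Proof.* Assume first that $\beta=0$. By Lemma 4, the vector $V_{kt+1}+\gamma^{kt+1}H/2$ and the policy $\pi_{kt}$ are available. Inequality (1) gives both upper bounds.

For the lower bounds, take $\mathcal M(k,L,D)$ with
$$L=kt+1,\qquad D=\lceil(mL+1)/\eta\rceil.$$
It has the stated size. Fix a vertex $v$ on level $L$ and any $\lambda$. Every polynomial in $\mathcal P$ is a $kt$-shift on $\{v\}$. By Lemma 3, each available vector or policy is therefore the same at all the states $(v,\lambda,x)$, $x\in\mathcal P$.

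These states include a good one and a bad one. By Lemma 1, their optimal values differ by at least $(1-\eta)\gamma^LH$. An available vector errs by at least half of this amount at one of them.

Given an available policy $\pi$, choose an action $a^*$ to which it assigns probability at most $1/K\le1/D$ at these states. Consider the good state $s=(v,\lambda,-(z-\lambda)a^*)$. Every action other than $a^*$ selects $y\neq0$ there. Lemma 1 gives
$$V^\pi(s)\le\frac{1+mL}{D}\,\gamma^LH\le\eta\gamma^LH,\qquad V^*(s)=\gamma^LH.$$
Letting $\eta\to0$ completes the case $\beta=0$.

For general $\beta$, write $P_a=\beta I+(1-\beta)P_a'$. This is a bijection between $\mathfrak M$ and the class of all MDPs $(P',r,\rho)$. It preserves every $\mathcal A_t$, because each of $P_a$ and $P'_a$ is an entrywise function of the other and $I$.

Moving the term $\gamma\beta V$ to the left side of the Bellman equation and multiplying by $w$ gives
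$$V=\max_a(wr_a+\rho P_a'V).$$
The same calculation applies to a fixed policy. Hence $V^*$ and $V^\pi$ are $w$ times their counterparts in $(P',r,\rho)$. Since $w/(1-\rho)=1/(1-\gamma)$, the result follows from the case $\beta=0$. ∎

**Remark 5.** The operator in the last display is $wT+(1-w)I$. For $k=1$, an optimal method is thus over-relaxed value iteration with a constant added at the end. Of the two ingredients of G-SOVI, relaxation improves the dimension-free guarantee and the Newton step does not. For $\beta=0$, guaranteeing error $\varepsilon H$ requires
$$t\ \ge\ \frac{\log(1/(2\varepsilon))}{\log(1/\gamma)}-1.$$

**Theorem 2.** *For every $H\ge2$ there is an MDP with $M=O(H^5)$ states, $O(H)$ actions and rewards in $\{0,1\}$ on which every vector available after $t<\lfloor H/2\rfloor$ rounds of width one has error at least $H/8$. In particular, constant relative accuracy requires $\Omega(H)=\Omega(M^{1/5})$ rounds.*

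*Proof.* Take $\mathcal M(1,L,2L)$ with $L=\lfloor H/2\rfloor$. Then $\gamma^L\ge1-L/H\ge1/2$. By Lemma 1, good and bad states on level $L$ differ in value by at least $H/4$. For $t<L$, Lemma 3 shows that an available vector does not depend on $x$ on that level. ∎

**Remark 6.** The delay is not caused by smoothing error. For $w=1$, the fixed point $Q'$ of $U$ satisfies $\|Q'-Q^*\|\le\gamma H\log K/N$, where $Q^*$ is the optimal Q-function [1, Lemma 3]. If $N\ge16\log K$ and $Q_0$ is constant, Theorem 2 gives $\|Q_t-Q'\|\ge H/16$ for all $t<\lfloor H/2\rfloor$.

## VI. Unrestricted Parallel Algorithms

We now drop anonymity and measure parallel time by Boolean circuit depth. Products and inverses of rational matrices have polylogarithmic depth [23]. A deterministic method with $t$ iterations built from such operations, at polynomial bit precision, thus has depth $t\cdot\mathrm{polylog}(n)$ on inputs of length $n$.

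Gates have fan-in two. A circuit family is indexed by $n$ and one further integer that is at most $n$. We call it *uniform* if it can be printed in space $\mathrm{polylog}(n)$. This permits size $2^{\mathrm{polylog}(n)}$. For $\alpha\in[0,1]$, consider two statements.

- **MDP($\alpha$).** There is a uniform family of depth $H^\alpha\,\mathrm{polylog}(n)$ that, given a rational MDP with integer horizon $2\le H\le n$, returns $V$ with $\|V-V^*\|\le H/10$.
- **CIRC($\alpha$).** There is a uniform family of depth $d^\alpha\,\mathrm{polylog}(n)$ that, given a Boolean circuit of depth at most $d$ and its input, returns its output.

**Lemma 5.** *A Boolean circuit of depth at most $d$ and its input, of total length $n$, can be converted by a uniform family of depth $\mathrm{polylog}(n)$ into an MDP of size $2^{O(\log^2n)}$ with integer horizon $H=O(d\log n)$. A designated state has $V^*\ge H/2$ if the output is $1$, and $V^*\le H/4$ otherwise.*

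*Proof.* Replace the gates by NAND gates, and let $d$ now denote the new depth bound. Number the nodes by $\{0,1\}^b$, where $2\le b=O(\log n)$. Store each input bit in a pair of nodes that negate each other, and wire unused nodes arbitrarily. Every node is now the NAND of two predecessors.

Let $W_0$ give the input pairs their correct values and give all other nodes the value $0$. Let $W_i$ be the assignment after $i$ simultaneous updates of all nodes. Then $W_d$ is correct at the output node.

Put $L=d(2b+1)$ and $H=2L$, and choose a prime $q\in[4bL,8bL]$. Extend each $W_i$ to a multilinear polynomial over $\mathbb F_q$. Let $\Phi(z,x,y)$ be the multilinear extension of the indicator that $(x,y)$ is the ordered pair of predecessors of $z$. For $1\le i\le d$, $0\le j\le 2b$, $z\in\mathbb F_q^b$ and $\omega\in\mathbb F_q^j$, define
$$G_{i,j}(z,\omega)=\sum_{(x,y)\in\{\omega\}\times\{0,1\}^{2b-j}}\Phi(z,x,y)\big(1-W_{i-1}(x)W_{i-1}(y)\big).$$
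We have $G_{i,0}=W_i$, since both are multilinear and they agree on $\{0,1\}^b$. Set $G_{0,0}=W_0$.

The states are the tuples $(i,j,z,\omega,c)$ with $c\in\mathbb F_q$, where $j=0$ if $i=0$, together with an absorbing failure state. A tuple is *good* if $G_{i,j}(z,\omega)=c$. Tuples with $i=0$ are absorbing and pay $1$ if good. All other rewards are $0$.

An action is a univariate polynomial $g$ of degree at most $b$. At a tuple with $i\ge1$, draw $\xi\in\mathbb F_q$ uniformly and proceed as follows.

- If $j<2b$, the action is legal when $g(0)+g(1)=c$. It leads to $(i,j+1,z,(\omega,\xi),g(\xi))$.
- If $j=2b$ and $\omega=(x,y)$, the action is legal when $\Phi(z,x,y)(1-g(0)g(1))=c$. It leads to $(i-1,0,x+\xi(y-x),\emptyset,g(\xi))$.

Illegal actions lead to failure.

Let $g^*(\xi)$ be $G_{i,j+1}(z,(\omega,\xi))$ in the first case and $W_{i-1}(x+\xi(y-x))$ in the second. It has degree at most $b$, and it is legal exactly when the current tuple is good. The successor under a legal $g$ is good exactly when $g(\xi)=g^*(\xi)$. Thus the process can stay among good tuples with certainty. From any other tuple it enters a good one with probability at most $b/q$ per step.

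Start at $(d,0,z_{\rm out},\emptyset,1)$, where $z_{\rm out}$ is the output node. This tuple is good exactly when the output is $1$, and it is $L$ steps from $i=0$. Its value is $\gamma^LH\ge H/2$ if it is good, and at most $(bL/q)H\le H/4$ otherwise.

The numbers of states and actions are $q^{O(b)}=2^{O(\log^2n)}$. Each table entry requires at most one evaluation of $\Phi$ or $W_0$, along with elementary field arithmetic. Such an evaluation is a sum of at most $2^{3b}$ products of $O(b)$ field elements. All entries can therefore be computed uniformly in polylogarithmic depth. ∎

**Theorem 3.** *For every $\alpha\in[0,1]$, MDP($\alpha$) and CIRC($\alpha$) are equivalent. Moreover:*

1. *If they hold for some $\alpha<1$, they hold for every $\alpha>0$. In that case $\mathrm P\subseteq\mathrm{DSPACE}(n^\varepsilon)$ for every $\varepsilon>0$, and $\mathrm P\ne\mathrm{PSPACE}$.*
2. *If they fail for some $\alpha$, then $\mathrm P\ne\mathrm{NC}$.*

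*Proof.* Accuracy $H/10$ separates the two cases of Lemma 5, and a polylogarithm of $2^{O(\log^2n)}$ is a polylogarithm of $n$. Hence MDP($\alpha$) implies CIRC($\alpha$).

Conversely, $3H$ steps of value iteration have error at most $e^{-3}H<H/20$. Fixed-point arithmetic with $O(\log n)$ bits keeps the total rounding error below $H/20$. This computation is a uniform circuit of polynomial size and depth $H\,\mathrm{polylog}(n)$. Applying CIRC($\alpha$) to each of its output bits gives MDP($\alpha$).

Next suppose that CIRC($\alpha$) and CIRC($\alpha'$) both hold. A circuit in the first family has size $2^{\mathrm{polylog}(n)}$ and depth $d^\alpha\,\mathrm{polylog}(n)$. Hard-wire its description into the appropriate circuit of the second family. The result is uniform, computes the same function, and has depth $d^{\alpha\alpha'}\,\mathrm{polylog}(n)$. Thus CIRC($\alpha$) implies CIRC($\alpha^j$) for every fixed $j\ge1$. If $\alpha<1$, this gives every positive exponent.

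A language in P has logspace-uniform circuits of size at most $n^c$ for some constant $c\ge1$. For $0<\varepsilon\le1$, applying CIRC($\varepsilon/(2c)$) gives uniform circuits of depth $n^{\varepsilon/2}\,\mathrm{polylog}(n)$. Evaluate them depth first, storing only the current path and recomputing the description as needed [24]. This takes space $O(n^\varepsilon)$. The space hierarchy theorem then gives $\mathrm P\ne\mathrm{PSPACE}$.

Finally, circuit evaluation lies in P. If $\mathrm P=\mathrm{NC}$, then CIRC($0$) holds, and hence so does CIRC($\alpha$) for every $\alpha$. ∎

**Remark 7.** Part 2 explains why Theorem 1 restricts the class of methods. A lower bound polynomial in $H$ against all parallel algorithms would separate P from NC.

## VII. Conclusion

Among methods that treat states anonymously, value iteration has the best dimension-free guarantee, including the constant, even against unlimited linear algebra in every iteration. Tensors of width $k$ gain exactly a factor $k$ in the number of rounds. Outside this class, a polynomial gain in the horizon by a deterministic parallel algorithm would speed up every Boolean circuit. Better guarantees for the second order methods in use must therefore depend on the size or the structure of the MDP. The exact dependence on size remains open: Theorem 2 gives $\Omega(M^{1/5})$ rounds, while interior point methods use about $M^{1/2}$ iterations.
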